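# The single-peak threshold of the p-spin Ising landscape

Claude

*Autonomous unpublished manuscript*

**Abstract**

The number $\mathcal N$ of local optima of the infinite range Ising spin glass with Gaussian $p$-spin interactions is studied for fixed $p\ge2$, in a magnetic field $h$ that may grow with the number of spins $N$. For $N\to\infty$ the landscape is shown to be governed by $\lambda=Ne^{-2h^2/p}$. With probability tending to one there is a single optimum if $\lambda\to0$, whereas $\ln\mathcal N$ lies between two positive multiples of $\lambda$ if $\lambda\to\infty$. If $\lambda$ has a finite positive limit, $\mathcal N$ converges in distribution to a nondegenerate law. This law is expressed through a Poisson process of soft spins with Gaussian pair couplings, and it depends only on the limit of $(p-1)\lambda$. The landscape therefore becomes single-peaked at $h^2=\frac p2\ln N+O(1)$.

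**Short Title:** single-peak threshold of the $p$-spin model

## 1 Introduction

On a fitness landscape with a single peak all adaptive walks end at the same genotype, whereas on a landscape with many peaks the outcome depends on history [1]. A convenient family containing both kinds, introduced in this setting by Amitrano *et al.* [2], assigns to each sequence $\mathbf s\in\{-1,1\}^N$ the energy (minus the fitness)

$$
\mathcal H_p(\mathbf s)=-\sum_{i_1<\dots<i_p}J_{i_1\dots i_p}s_{i_1}\cdots s_{i_p}-h\sum_i s_i . \tag{1}
$$

The couplings are independent centred Gaussians of variance $p!/2N^{p-1}$, and the field $h\ge0$ measures the additive part of the fitness. An *optimum* is a state whose energy is raised by every single spin flip. We write $\mathcal N$ for the number of optima and $\langle\dots\rangle$ for averages. The ground state ensures that $\mathcal N\ge1$ almost surely.

The average $\langle\mathcal N\rangle$ was first calculated for $p=2$ and $h=0$ [3] (see [4] for a proof), and the effect of a field on that model was studied in [5, 6]. De Oliveira and Fontanari [7] treated general $p$ and $h$. They found that the field smooths the landscape, and noted that only one optimum is left when $h\to\infty$. However, $\langle\mathcal N\rangle$ is exponentially large at every fixed $h$, as McKenna and Wu have recently proved [8]. For $p=2$ its exponent decays like $e^{-h^2}$ [6, 9]. Spherical spin glasses behave differently, since a finite field makes their landscape trivial [10]. Results on typical samples were obtained by the second moment method for pair interactions in zero field [11, 12]. In a field, the calculation of [7] indicates that the unweighted second moment no longer matches the square of the first.

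The goal of this paper is to find how strong the field must be to leave a single peak, and how the other peaks disappear. The answer involves the parameter

$$
\lambda=Ne^{-2h^2/p}
$$

and the following limit model. Let $X_1<X_2<\dots$ be a Poisson process of intensity $\Lambda$ on $(0,\infty)$. Independently, let $G_{ij}=G_{ji}$, $i<j$, be independent standard Gaussians, and put $G_{ii}=0$. Call a finite set $S$ *stable* if

$$
S=\Big\{i:\ X_i<\sum_{j\in S}G_{ij}\Big\}, \tag{2}
$$

and let $\mathcal N^*_\Lambda$ be the number of stable sets, the empty set included.

**Theorem.** *Fix $p\ge2$, let $h=h_N\ge0$, and let $N\to\infty$.*

*(a) If $\lambda\to0$, then $P(\mathcal N=1)\to1$.*

*(b) If $\lambda\to\lambda_0\in(0,\infty)$, put $\Lambda^2=8(p-1)\lambda_0/\pi$. Then $\langle\mathcal N\rangle\to e^{\Lambda^2/8}$ and*

$$
P(\mathcal N=m)\to\frac{e^{\Lambda^2/8}}{m}\,P(\mathcal N^*_\Lambda=m),\qquad m=1,2,\dots
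$$

*These limits sum to one, and the limit for $m=1$ lies strictly between $0$ and $1$.*

*(c) There are constants $c,C>0$, depending only on $p$, such that if $\lambda\to\infty$ then*

$$
P(c\lambda\le\ln\mathcal N\le C\lambda)\to1 .
$$

Thus the probability of a single peak tends to one if and only if $h^2-\frac p2\ln N\to+\infty$, and to zero if and only if this difference tends to $-\infty$. Part (c) covers the whole range from zero field to the edge of the critical window.

The scale $\lambda$ can be guessed from the annealed formulas, but an average cannot show that a typical sample has a second peak. The main work is the lower bound in (c), which must hold even when $\lambda$ grows arbitrarily slowly. We use Gaussian comparison [13] to pass to a network with weakly symmetric couplings, of the kind studied in [14]. Its stable states are counted with balanced weights, an idea that Achlioptas and Peres used for random satisfiability [15]. The distance between two states is then controlled by a map of Derrida–Pomeau type [16], and we conclude by adapting the quadratic replica coupling of Guerra and Toninelli [17].

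Section 2 contains two comparison inequalities. In Sec. 3 we estimate the average numbers of optima and of pairs of optima, which gives (a) and the upper bound in (c). Part (b) is proved in Sec. 4. The weighted counts are estimated in Secs. 5 and 6, and Sec. 7 completes the proof of (c). Section 8 has some closing remarks.

## 2 The formalism

Throughout, $N$ is large. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $p$ and may change from line to line. We denote the step function by $\Theta$, the standard Gaussian density by $\varphi$, and a standard Gaussian variable by $\zeta$.

For a set $e$ of $p$ sites write $s_e=\prod_{i\in e}s_i$. The sum $\sum_{e\ni i}J_es_e$ has variance $\sigma^2=\frac p2(1+O(1/N))\le\frac p2$. Flipping $s_i$ costs energy $2\sigma\Delta_i$, where the normalized stability is

$$
\Delta_i(\mathbf s)=bs_i+g_i(\mathbf s),\qquad g_i(\mathbf s)=\sigma^{-1}\sum_{e\ni i}J_es_e,\qquad b=h/\sigma .
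$$

We put

$$
\rho=\varphi(b),\qquad n=N\rho^2,\qquad\alpha=\frac{p-1}{N-1}.
$$

Then $n\le\lambda/2\pi$. If $\lambda$ stays away from zero, then $b^2=O(\ln N)$ and $n\sim\lambda/2\pi$.

For two states let $\tau_i=s_is_i'$. Let $A$ and $B$ be the blocks of sites where $\tau_i=1$ and $\tau_i=-1$, respectively. The distance between the states is $k=|B|$ and their overlap is $q=1-2k/N$. For $i\ne j$,

$$
\langle g_i(\mathbf s)g_i(\mathbf s')\rangle=\tau_iK_i,\qquad
\langle g_i(\mathbf s)g_j(\mathbf s')\rangle=\alpha\tau_i\tau_jK_{ij}. \tag{3}
$$

Here $K_i$ is the mean product of the $\tau$'s over $p-1$ distinct sites other than $i$, and $K_{ij}$ is the mean product over $p-2$ distinct sites other than $i,j$. These numbers lie in $[-1,1]$ and depend only on $k$ and on the blocks containing the indices. Moreover,

$$
K_i=q^{p-1}+O(1/N),\qquad K_{ij}=q^{p-2}+O(1/N),\qquad 1-K_i\le Ck/N. \tag{4}
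$$

For a Gaussian vector with mean $m(t)$ and covariance $\Sigma(t)$, and a smooth function $f$ with bounded derivatives, integration by parts gives

$$
\frac{d}{dt}\langle f\rangle=\sum_a\dot m_a\langle\partial_af\rangle+\frac12\sum_{a,a'}\dot\Sigma_{aa'}\langle\partial_a\partial_{a'}f\rangle . \tag{5}
$$

In particular, at fixed means and variances, $\langle f\rangle$ cannot decrease if each covariance is moved in the direction given by the sign of $\partial_a\partial_{a'}f$ [13]. We apply this to step functions through smooth monotone approximations.

**Lemma 1.** *Fix $k$, a real number $m$, $a\in[0,\frac12]$ and $w\ge0$. For each pair of states at distance $k$, let $(y_i,y_i')_{i\le N}$ be Gaussian with unit variances and means $bs_i-m$, $bs_i'-m$. Suppose that all covariances between different sites are at most $a$, and that $\mathrm{Cov}(y_i,y_i')=\tau_ir_i$ with $r_i=r_B$ on $B$. Let $\psi:\mathbb R\to[0,1]$ be nondecreasing and vanish on $(-\infty,-w]$. Then, summing over these pairs,*

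$$
\sum_{\mathbf s,\mathbf s'}\Big\langle\prod_i\psi(y_i)\prod_{i\in B}\Theta(y_i'+w)\Big\rangle\le\Big\langle\binom NkF(v)^{N-k}R(v)^k\Big\rangle_v , \tag{6}
$$

*where $v\sim N(-m,a)$, $x\sim N(b,1-a)$ and*

$$
F(v)=\sum_{s=\pm1}\langle\psi(sx+v)\rangle_x,\qquad R(v)=\min\big\{2,\ C\rho\sqrt{1-r_B}+4P_x(|x|\le w+|v|)\big\}.
$$

*Proof.* Replace $(y_i,y_i')$ by $(s_ix_i+v,\ s_i'x_i'+v)$, where the pairs $(x_i,x_i')$ are independent, with marginals $N(b,1-a)$ and correlation $r_i$. This preserves means and variances and lowers no covariance. The mixed derivatives of the integrand are nonnegative, so its average cannot decrease.

Given $v$, the sum over spins factorizes. A site of $A$ contributes $F(v)$, and a site of $B$ at most $2P(x>-d,\ x'<d)$ with $d=w+|v|$. It remains to bound this probability at $d=0$. For unit variances and correlation $r$, equation (5) gives

$$
P(x>0>x')=\int_r^1\frac{e^{-b^2/(1+u)}}{2\pi\sqrt{1-u^2}}\,du\le C\rho\sqrt{1-r}. \tag{7}
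$$

A smaller variance amounts to a larger $b$, so the bound persists. ∎

We shall use (6) together with the inequality

$$
\binom NkR^k\le z^{-k}e^{zNR},\qquad z>0. \tag{8}
$$

The second comparison removes most of the symmetry of the couplings. Let $g^{(1)},\dots,g^{(N)}$ be independent copies of $g$, and for $0<\eta<1$ put

$$
g_i^\eta(\mathbf s)=\sqrt\eta\,g_i(\mathbf s)+\sqrt{1-\eta}\,g_i^{(i)}(\mathbf s).
$$

This field obeys (3) with $\alpha$ replaced by $\eta\alpha$.

**Lemma 2.** *Let $n\to\infty$, let $c_0>0$ be fixed, and let $\eta=\eta_N\in(0,1)$. Suppose that, with probability tending to one, at least $e^{c_0n}$ states satisfy $bs_i+g_i^\eta(\mathbf s)>c_0\rho$ for all $i$. Then $P(\mathcal N>e^{c_0n/2})\to1$.*

*Proof.* Define $a\in(0,\alpha)$ by $(1-a)\eta\alpha+a=\alpha$, and with an independent $\zeta$ put

$$
\Gamma_i(\mathbf s)=bs_i+\sqrt{1-a}\,g_i^\eta(\mathbf s)+\sqrt a\,\zeta .
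$$

Within one state, $\Gamma$ and $\Delta$ have the same law. Between different states the covariances of $\Gamma$ are at least those of $\Delta$, because $(1-a)u+a\ge u$ and $(1-a)\eta\alpha u+a\ge\alpha u$ for $u\le1$.

For $M>0$, the mixed derivatives of $\exp[-M^{-1}\sum_{\mathbf s}\prod_i\Theta(\Delta_i(\mathbf s))]$ in variables belonging to different states are nonnegative. Hence

$$
\langle e^{-\mathcal N/M}\rangle\le\langle e^{-\mathcal N_\Gamma/M}\rangle,
$$

where $\mathcal N_\Gamma$ counts the states with all $\Gamma_i>0$. Since $(ab+\sqrt a|\zeta|)/\rho\to0$ in probability, the hypothesis gives $P(\mathcal N_\Gamma\ge e^{c_0n})\to1$. For $M=e^{c_0n/2}$ both averages therefore tend to zero, and the claim follows. ∎

## 3 Average number of optima and of pairs of optima

As in [8], the stabilities of a single state become independent once a common Gaussian mode is fixed. They have the law of $s_ix_i+v$, with $v=\sqrt\alpha\,\zeta$ and independent $x_i\sim N(b,1-\alpha)$. Therefore

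$$
\langle\mathcal N\rangle=\langle F(v)^N\rangle,\qquad F(v)=1+\mathrm{sgn}(v)\,P_x(|x|\le|v|). \tag{9}
$$

The range $|v|>2\sqrt p$ has probability at most $Ce^{-2N}$, so it contributes $o(1)$ even after multiplication by $4^N$. For $|y|\le2\sqrt p$ the density of $x$ at $y$ is at most $2\rho e^{b|y|}\le6\rho+o_b|y|$, where $o_b$ denotes a quantity that vanishes as $b\to\infty$. In the remaining range of $v$ we thus have

$$
NP_x(|x|\le|v|)\le C\sqrt n\,|\zeta|+o_b\,\zeta^2 . \tag{10}
$$

It follows that $\langle\mathcal N\rangle\le Ce^{Cn}$ when $b$ exceeds some constant. For smaller $b$ the same bound follows from $\mathcal N\le2^N$. Markov's inequality now gives the upper bound in (c).

If $n$ is bounded then $b\to\infty$, and (10) allows dominated convergence in (9). For $\lambda\to0$ we find $\langle\mathcal N\rangle\to1$. This proves (a), since $P(\mathcal N\ge2)\le\langle\mathcal N\rangle-1$.

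Suppose next that $\lambda\to\lambda_0\in(0,\infty)$, and let constants depend on $\lambda_0$ until the end of Sec. 4. The density of $x$ is $(1+o(1))\rho$ uniformly on $|y|\le N^{-1/4}$. Since $4N\rho\sqrt\alpha\to\Lambda$, we get $N(F(v)-1)\to\Lambda\zeta/2$, and so

$$
\langle\mathcal N\rangle\to\langle e^{\Lambda\zeta/2}\rangle=e^{\Lambda^2/8}. \tag{11}
$$

Let $\mathcal M_k$ be the number of ordered pairs of optima at distance $k$. We apply Lemma 1 with $\psi=\Theta$, $m=w=0$ and $a=\alpha$. By (4) and (10), $NR\le C\sqrt k+C|\zeta|+o_b\zeta^2$ for $|v|\le2\sqrt p$. Using (8) with $z=e^2$, we obtain

$$
\sum_{k\ge k_0}\langle\mathcal M_k\rangle\le Ce^{-k_0}+o(1),\qquad\text{in particular}\quad\langle\mathcal N^2\rangle\le C. \tag{12}
$$

Thus in the critical window the distances between optima are bounded in probability.

## 4 Distribution of the number of optima in the critical window

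We now view the landscape from one of its optima. Define a probability $P^*$ on pairs $(J,\mathbf s)$ by

$$
P^*(E)=\frac1{\langle\mathcal N\rangle}\sum_{\mathbf s}P\big(\mathbf s\text{ is an optimum and }(J,\mathbf s)\in E\big).
$$

Then $P(\mathcal N=m)=\langle\mathcal N\rangle P^*(\mathcal N=m)/m$. By (11), the formula in (b) will follow if $\mathcal N$ converges in law to $\mathcal N^*_\Lambda$ under $P^*$.

First we check that the limit model has few large stable sets. Keeping in (2) only the conditions on the members of $S$, the mean number of stable sets of size $k\ge1$ is at most

$$
\frac{\Lambda^k}{k!}\Big\langle\prod_{i\le k}\Big(\sum_{j\le k}G_{ij}\Big)_+\Big\rangle\le\Big(\frac{C\Lambda}{\sqrt k}\Big)^k. \tag{13}
$$

Indeed, the vector $Y$ of row sums has covariance at most $2k$ times the identity. The product is at most $(|Y|^2/k)^{k/2}$, whose mean is at most $(Ck)^{k/2}$.

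By the representation leading to (9), $P^*$ can be sampled in three steps.

1. Draw $\zeta$ with density proportional to $\varphi(\zeta)F(\sqrt\alpha\zeta)^N$. These laws are tight by Sec. 3, so we may fix $\zeta$ in a bounded interval.
2. Draw the $(s_i,\Delta_i)$ independently, with density proportional to $\Theta(\Delta)\varphi\big((\Delta-v-bs)/\sqrt{1-\alpha}\big)$.
3. Draw $J$ from its Gaussian law conditioned on $g_i(\mathbf s)=\Delta_i-bs_i$ for all $i$.

Put $X_i=\Delta_i/2\sqrt\alpha$. These variables are independent, with density $(\Lambda+o(1))/N$ uniformly on $(0,N^{1/5})$. They therefore converge to a Poisson process of intensity $\Lambda$. Also $\max_i|g_i(\mathbf s)|\le\ln N$ with probability tending to one, and we work on this event.

After flipping a set $S$ of spins, the stability of site $i$ becomes $2\sqrt\alpha\,\tau_i(X_i-I_i(S))$, where

$$
I_i(S)=\frac1{\sigma\sqrt\alpha}\sum_{e\ni i,\ |(e\cap S)\setminus\{i\}|\text{ odd}}J_es_e .
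$$

The flipped state is thus an optimum exactly when $S=\{i:X_i<I_i(S)\}$, up to ties of probability zero.

Fix $k_0$, consider sets with $|S|\le k_0$, and let constants depend on $k_0$. Before the conditioning in step 3, the variables $I_i(\{j\})=I_j(\{i\})$, $i\ne j$, are standard Gaussians with mutual covariances $O(1/N)$. The difference $I_i(S)-\sum_{j\in S}I_i(\{j\})$ has variance $O(1/N)$, since it involves only couplings that contain three sites of $S\cup\{i\}$.

The conditioning has little effect. The vector of covariances of $I_i(S)$ with the $g_l(\mathbf s)$ has $\ell^1$ norm at most $pk_0\sqrt\alpha$. The covariance matrix $(1-\alpha)\mathrm{Id}+\alpha\mathbf 1\mathbf 1^T$ of $g(\mathbf s)$ has an inverse with absolute row sums at most $3$. Hence conditioning shifts the means of the $I_i(S)$ by $O(N^{-1/2}\ln N)$ and their covariances by $O(1/N)$. Uniformly over sets of sites of bounded size, the conditional joint law of the $I_i(S)$ therefore converges to that of the sums $\sum_{j\in S}G_{ij}$. Moreover, the conditional probability that $I_i(S)>x$ is at most $Ce^{-cx^2}$ for $x\ge0$.

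We next discard the spins with large $X_i$. For $L\ge1$, the mean number of pairs $(S,i)$ with $|S|\le k_0$ and

$$
I_i(S)>X_i\ge\max\big(L,\ \max_{j\in S}X_j\big)
$$

is at most $C\int_L^\infty x^{k_0}e^{-cx^2}dx+o(1)$. The last term covers $X_i>N^{1/5}$. The same bound holds in the limit model. When there is no such pair, the stable sets of size at most $k_0$ are exactly those of the system restricted to the sites with $X_i\le L$.

The number of stable sets of size at most $k_0$ in this restricted system converges in law, because ties have probability zero in the limit. We let $L\to\infty$ and then $k_0\to\infty$, using (12) and (13) to remove the larger sets. This proves the required convergence.

By (12), the limit law of $\mathcal N$ under $P$ has total mass one and mean $e^{\Lambda^2/8}>1$, so its mass at $1$ is less than one. To see that this mass is positive, condition the Poisson process to have no point in $(0,L)$, an event of positive probability. This subtracts $L$ from each row sum in (13). By dominated convergence, the mean number of nonempty stable sets is then less than one for large $L$. Hence $P(\mathcal N^*_\Lambda=1)>0$, and (b) is proved.

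## 5 Weighted number of optima

From now on $n\to\infty$, and our aim is to verify the hypothesis of Lemma 2. We use a small constant $\varepsilon>0$ that depends only on $p$. Constants $c,C$ are independent of $\varepsilon$, while $c_\varepsilon,C_\varepsilon$ may depend on it. A quantity is called *negligible* if it is $O(\exp(-n^a))$ for some fixed $a>0$.

Fix a smooth nondecreasing function $\Psi$ with $\Psi(x)+\Psi(-x)=1$. We require that $\Psi=0$ for $x\le-1$, that $\Psi=e^{-1/(1+x)}$ just to the right of $-1$, and that $\Psi=\frac12$ on $[-0.99,0.99]$. Put

$$
w=\varepsilon\rho,\qquad\psi(x)=\Psi(x/w),\qquad\chi=2\int\psi'(x)\varphi(x-b)\,dx=2\rho(1+O(\varepsilon)),
$$

$$
\mu=1.1\,w,\qquad\gamma=\frac\mu{N\chi}\le\frac\varepsilon N,\qquad\eta=\frac\gamma\alpha\le\varepsilon .
$$

Note that the derivative $\psi'$ is even, with integral one.

We first locate the typical distance between two states. Let $x,x'$ be Gaussian with means $b$, unit variances and correlation $r$, and define

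$$
\Pi(r)=\sum_{s=\pm1}\langle\psi(sx)\psi(-sx')\rangle=\frac{1-T(r)}2,\qquad T(r)=\big\langle(2\psi(x)-1)(2\psi(x')-1)\big\rangle .
$$

The Hermite expansion shows that $T$ is a power series with nonnegative coefficients. From the plateau of $\psi$ and from (7),

$$
\varepsilon\rho^2/2\le\Pi(1)\le\Pi(r)\le C\rho\sqrt{1-r}+C\rho^2. \tag{14}
$$

Since $T(0)\ge0$ and $T(1)<1$, there is $q_*\in[0,1)$ with $T(q_*^{p-1})=q_*$. Put $Q=q_*^{p-1}$ and $k_*=N(1-q_*)/2$. Taking $r=Q$ in (14) gives $\varepsilon\rho^2\le1-q_*\le C\rho^2$.

For $t\in[0,1]$ let $r=tq^{p-1}+(1-t)Q$. Then $T(r)$ is a power series in $q$ with nonnegative coefficients. It equals $q_*$ at $q=q_*$ and is at most $1-\varepsilon\rho^2$ at $q=1$. For $|q|\le1$ we have $|q^j-q_*^j|\le|q-q_*|(1-q_*^j)/(1-q_*)$. Summing over the series gives $|T(r)-q_*|\le(1-c\varepsilon)|q-q_*|$, and therefore

$$
|N\Pi(r)-k|\ge c\varepsilon|k-k_*|. \tag{15}
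$$

Next we interpolate between independent sites and the field $g^\eta$. With independent standard Gaussians $\zeta_i,\xi_i$, put

$$
y_i=bs_i-t\mu+\sqrt t\,g_i^\eta(\mathbf s)+\sqrt{1-t}\,s_i\big(\sqrt Q\,\zeta_i+\sqrt{1-Q}\,\xi_i\big),
$$

$$
W=e^{tN\mu\chi/2}\prod_i\psi(y_i),\qquad Z_t=\sum_{\mathbf s}\langle W\rangle_\xi .
$$

The identity $\psi(x)+\psi(-x)=1$ gives $Z_0=1$. At $t=1$, every state with $W>0$ satisfies $bs_i+g_i^\eta>w/10$ for all $i$.

A *replica* is a pair $(\mathbf s,\xi)$. A second replica has an independent $\xi'$, and its variables are written $y_i'$, $W'$ and so on. We define the measures

$$
\mathcal W_1[f]=\sum_{\mathbf s}\langle Wf\rangle,\qquad\mathcal W_2[f]=\sum_{\mathbf s,\mathbf s'}\langle WW'f\rangle,
$$

and write $\mathcal W[f;E]$ for the restriction to an event $E$. The $y_i$ have unit variance, and for $i\ne j$

$$
\mathrm{Cov}(y_i,y_j)=t\gamma,\qquad\mathrm{Cov}(y_i,y_j')=t\gamma\tau_i\tau_jK_{ij},\qquad\mathrm{Cov}(y_i,y_i')=\tau_i\big(tK_i+(1-t)Q\big). \tag{16}
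$$

All the estimates below are uniform in $t$.

We shall need a simple estimate for one site. Let $y,y'$ be jointly Gaussian, with variances in $[\frac12,1]$ and means within $2|v|$ of $\pm b$. Their densities on $[-w,w]$ are at most $C(\rho+|v|)$. Hence, if $f$ is one of the functions $\psi(y)$, $\psi(y)\psi(y')$, $\rho\psi'(y)\psi(y')$ or $\rho^2\psi'(y)\psi'(y')$, then

$$
\langle|\nabla f|\rangle\le C_\varepsilon(\rho+|v|),\qquad N^{-1}\langle|\nabla^2f|\rangle\le C_\varepsilon\frac{\rho+|v|}{N\rho}. \tag{17}
$$

By (5), a change of order $1/N$ in the covariance matrix then changes $\langle f\rangle$ by at most $|v|^2+C_\varepsilon/N$.

Let $u_i=\rho\psi'(y_i)/\psi(y_i)$, with $u_i=0$ where $\psi(y_i)=0$. For $1\le j\le8$ the function $\psi u^j$ is bounded by $C_\varepsilon$ and supported in $[-w,w]$. It is uniformly negligible where $u>n^{1/20}$, and so is $\psi$, by the form of $\Psi$ near $-1$. Call a replica *regular* if

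$$
\max_iu_i\le n^{1/20},\qquad\sum_iu_i^2\le C_\varepsilon n,\qquad\#\{i:|y_i|\le0.99w\}\ge1.9\,\varepsilon n,
$$

with a sufficiently large $C_\varepsilon$. Since $N\mu\chi/2\le1.11\,\varepsilon n$ and $1.9\ln2>1.31$,

$$
W\le e^{-\varepsilon n/5}\quad\text{for every regular replica}. \tag{18}
$$

So regular replicas can carry a total weight of order one only if there are exponentially many of them.

**Lemma 3.** *We have $\mathcal W_1[1]\le C_\varepsilon$ and $\mathcal W_1[(\sum_iu_i)^8]\le C_\varepsilon n^8$. The $\mathcal W_1$-mass of the irregular replicas is negligible.*

*Proof.* Write $y_i=s_ix_i+v$ with $v\sim N(-t\mu,t\gamma)$ and independent $x_i\sim N(b,1-t\gamma)$. Let $F$ be as in Lemma 1. For unit variance we would have $F(0)=1$, $F'(0)=\chi$ and $|F''|\le1$. So (17) gives

$$
F(v)\le\exp(\chi v+Cv^2+C_\varepsilon/N). \tag{19}
$$

Because $\mu=N\chi\gamma$, for every $f\ge0$ we have

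$$
e^{tN\mu\chi/2}\langle f(v)\rangle_{v\sim N(-t\mu,t\gamma)}=\langle e^{-N\chi v}f(v)\rangle_{v\sim N(0,t\gamma)}. \tag{20}
$$

Thus $\mathcal W_1$ is a mixture over $v$ of product probability measures, with mixing density at most $C_\varepsilon e^{CNv^2}$ relative to $N(0,t\gamma)$. As $N\gamma\le\varepsilon$, its total mass is bounded and the range $|v|>w$ is negligible.

For $|v|\le w$ the $y_i$ are independent, with density $2\rho\psi(y)(1+O(\varepsilon))$ on $[-w,w]$. The mean number of sites on the plateau is $1.98\,\varepsilon n(1+O(\varepsilon))$, and the mean of $\sum u_i^2$ is at most $C_\varepsilon n$. A union bound handles the first regularity condition. Chernoff's bound, applied to $\min(u_i,n^{1/20})^2$ and to the plateau count, handles the other two.

Finally, expand $(\sum u_i)^8$. Given $v$, each distinct site in a term contributes at most $C_\varepsilon\rho(\rho+|v|)$, and each other site contributes $F(v)$. Since $N\rho(\rho+|v|)=n+\sqrt{nN}|v|$, equations (19) and (20) give the moment bound. ∎

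## 6 Weighted number of pairs of optima

Put $\kappa=\varepsilon^{5/4}$. Call a distance $k$ *admissible* if $\kappa n\le k\le C_1n$ and $N-k\ge\kappa n$, where $C_1$ is a large constant independent of $\varepsilon$. We begin by excluding the other distances.

**Lemma 4.** *The quantity $\mathcal W_2[k^4;\,k>C_1n]$ is negligible. So is the $\mathcal W_2$-mass of the pairs of regular replicas at inadmissible distance.*

*Proof.* Apply Lemma 1 with $m=t\mu$ and $a=t\gamma$. Here $1-r_B\le C(k+n)/N$, so $NR(v)\le C(\sqrt{nk}+n+Nv^2)$. We use (8), (19), (20) and the bound $k\chi|v|\le k+Nv^2$. For $0<z\le e^3$, the sum over pairs at distance $k$ then satisfies

$$
\sum_{\mathbf s,\mathbf s'}\langle W\,\Theta(W')\rangle\le C_\varepsilon\exp\big[k-k\ln z+Cz(\sqrt{nk}+n)\big].
$$

For $k>C_1n$, take $z=e^3$ and use $W'\le e^n$. The mass at distance $k$ is then at most $C_\varepsilon e^{-k}$.

For $k<\kappa n$, take $z=\kappa$. The right side is at most $C_\varepsilon\exp[Cn\kappa\ln(1/\kappa)]$, which is negligible after multiplication by the bound (18) on $W'$.

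In the remaining case $N-k<\kappa n$ and $N\le(C_1+1)n$. Given $\mathbf s$, there are at most $\exp[Cn\kappa\ln(1/\kappa)]$ choices of $\mathbf s'$, and we conclude from (18) and Lemma 3. ∎

At admissible distances we need a sharp bound, together with control of the sums

$$
\Omega_1=\sum_i\tau_iu_i,\qquad\Omega_2=\sum_i\tau_iu_i',\qquad\Omega_3=\sum_i\tau_iu_iu_i' .
$$

Let $\hat\Omega=\sum_i\hat\omega_i$ be any one of them, with $u_i$ and $u_i'$ truncated at $n^{1/20}$.

**Lemma 5.** *For $0<t<1$, admissible $k$ and $|z|\le n^{-1/4}$,*

$$
\mathcal W_2\big[e^{z\hat\Omega};\ |B|=k\big]\le C_\varepsilon\exp\big[C_\varepsilon z^2n-c_\varepsilon(k-k_*)^2/n\big].
$$

*Proof.* Put $\theta=k/N$. We have $1-|r|\ge t(1-|q|)+(1-t)\varepsilon\rho^2$, so admissibility gives

$$
1-|r|\ge\kappa\rho^2,\qquad1-|r|\ge2t\theta(1-\theta),\qquad1-\theta\ge c\kappa. \tag{21}
$$

For the last inequality, note that $\theta>\frac12$ forces $N<2C_1n$.

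Fix the blocks $A$ and $B$. The law of the noise $(y_i-bs_i,\ y_i'-bs_i')_i$ then does not depend on the spins, and the sum over spins factorizes. The quantity to be bounded is therefore

$$
\binom Nke^{tN\mu\chi}\langle\Phi_A\Phi_B\rangle,\qquad\Phi_I=\prod_{i\in I}\sum_{s_i}\psi(y_i)\psi(y_i')e^{z\hat\omega_i}, \tag{22}
$$

where $\Phi_I\ge0$ depends only on the noise in block $I$.

At each site take the half sum ($+$) and the half difference ($-$) of the two noises. By (16) these two sectors are independent, with means $-t\mu$ and $0$. In each sector, the covariance of sites $i\in I$ and $j\in I'$ has the form $d_I^\pm\delta_{ij}+M^\pm_{II'}$, where

$$
M^\pm_{II'}=\tfrac12t\gamma(1\pm\tau_I\tau_{I'}K_{II'})\in[0,t\gamma],\qquad d_I^\pm=\tfrac12(1\pm\tau_Ir)+O(1/N)\ge\tfrac13(1\pm\tau_Ir). \tag{23}
$$

Here $\tau_I$ and $K_{II'}$ are the values of $\tau_i$ and $K_{ij}$ on the blocks. We first treat the *decoupled model*, in which $M^\pm=0$ and the noise in block $I$ has a prescribed mean $v_I=(v_I^+,v_I^-)$. In that model $\langle\Phi_I\rangle=f_I(v_I)^{|I|}$, where $f_I$ is the average for one site.

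*Step 1: one site.* We claim that, with $\beta=C\kappa^{-1/2}$ and for all $v\in\mathbb R^2$,

$$
f_I(v)\le\Pi_I+z\omega_I+\chi v^++\beta|v|^2+C_\varepsilon(z^2\rho^2+1/N), \tag{24}
$$

where $\Pi_B=\Pi(r)=1-\Pi_A$, $\omega_A=-\omega_B$ and $|\omega_I|\le C_\varepsilon\rho^2$.

Take first $z=0$. By (17) we may assume unit variances and correlation exactly $\tau_Ir$. Then $f_I(0)=\Pi_I$. The derivative at $v=0$ with respect to the mean of $y$ is

$$
\sum_s\langle\psi'(sx)\psi(\tau_Isx')\rangle=\langle\psi'(x)\rangle=\chi/2,
$$

and likewise for $y'$. The linear term is thus $\chi v^+$, whatever the block and whatever $r$. This is the purpose of the balanced weight.

Since $\int\psi'=1$, the gradient of $f_I$ is at most $C(\rho+|v|)$. So the remainder is at most $C|v|^2$ when $|v|\ge\rho$. For $|v|\le\rho$, write $\langle\psi'(y)\psi(y')\rangle$ as the integral of $\psi'(y)$ against the density of $y$ times the conditional mean of $\psi(y')$. The density is at most $C\rho$ and has bounded derivative. The conditional mean has derivative at most $(1-r^2)^{-1/2}$ in either shift. By (21), the second derivatives of $f_I$ are therefore at most $C+C\rho(1-r^2)^{-1/2}\le C\kappa^{-1/2}$. This proves (24) for $z=0$.

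For general $z$ use $e^{z\hat\omega}\le1+z\hat\omega+z^2\hat\omega^2$. The quadratic term contributes at most $C_\varepsilon z^2\rho(\rho+|v|)$. In the linear term, removing the truncation costs a negligible multiple of $\rho(\rho+|v|)$. By (17) the coefficient of $z$ is then $\omega_I$, up to an error $C_\varepsilon(\rho|v|+|v|^2+1/N)$. Here $\omega_I=\tau_I\rho\chi/2$ for $\Omega_1$ and $\Omega_2$, and $\omega_I=2\tau_I\rho^2\langle\psi'(x)\psi'(x')\rangle$ for $\Omega_3$. Finally $C_\varepsilon|z|\rho|v|\le|v|^2+C_\varepsilon^2z^2\rho^2$, and (24) follows.

*Step 2: one block.* Let $|\ell|\le\frac12$, and put $\ell_A=0$, $\ell_B=\ell$. The inequality $x^j\le j^je^{x-j}$, valid for $x\ge0$, gives

$$
f_I^{|I|}\le\Big(\frac{|I|}{N(1+\ell_I)}\Big)^{|I|}\exp\big[N(1+\ell_I)f_I-|I|\big].
$$

Inserting (24), we obtain

$$
f_I(v)^{|I|}\le L_I\exp\big[N\chi(1+\ell_I)v^++2\beta N|v|^2\big] \tag{25}
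$$

with numbers $L_I$ independent of $v$. Since $\binom Nk\theta^k(1-\theta)^{N-k}\le1$ and $k\le C_1n$, they satisfy

$$
\binom NkL_AL_B\le C_\varepsilon\exp\big[\ell(N\Pi(r)-k)+C_\varepsilon(\ell^2+z^2)n\big]. \tag{26}
$$

*Step 3: restoring the correlations.* We show that

$$
e^{tN\mu\chi}\langle\Phi_A\Phi_B\rangle\le C_\varepsilon L_AL_B\,e^{C_\varepsilon\ell^2n}. \tag{27}
$$

Some care is needed, since $M^\pm$ need not be positive semidefinite. Let $Y_I^\pm$ be the empirical means of the noise over the blocks. The deviations from these means are independent of them and have the same law as in the decoupled model. So only the law of the four $Y$'s matters. In the decoupled model they are independent, with variances $e_I^\pm=d_I^\pm/|I|$. In the true model each sector has covariance $\mathrm{diag}(e_A^\pm,e_B^\pm)+M^\pm$. From (21) and (23),

$$
\frac{(M_{AB}^\pm)^2}{e_A^\pm e_B^\pm}\le C\varepsilon^2\le\frac34,\qquad\frac{t\gamma}{e_B^\pm}\le\frac{C\varepsilon}\kappa,\qquad\frac{t\gamma}{e_A^+}\le C\varepsilon. \tag{28}
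$$

The last bound uses $r\ge0$ when $\theta\le\frac12$.

In the plus sector, $M^+$ has nonnegative entries and, by (4), row sums at most $m=t\gamma(1+C/N)$. Hence $M^+\le m\,\mathrm{Id}$ as quadratic forms. A Gaussian density is bounded by the density with a larger covariance, multiplied by the square root of the ratio of the determinants. By (28), at the price of a factor $C_\varepsilon$ we may therefore use the decoupled model with independent $v_A^+,v_B^+\sim N(-t\mu,m)$.

In the minus sector, let $e=e_B^-+M_{BB}^-$ be the variance of $Y_B^-$. Given $Y_B^-$, the variable $Y_A^-$ has mean $M_{AB}^-Y_B^-/e$. By (28) its conditional variance lies between $\frac14$ and $1$ times $e_A^-+M_{AA}^-$. At the price of a factor $2$ we raise it to this full value. Block $A$ is now a decoupled model with

$$
v_A^-=M_{AB}^-Y_B^-/e+(M_{AA}^-)^{1/2}\zeta .
$$

We integrate it out using (25). Since $\beta\varepsilon=C\varepsilon^{3/8}$ is small, the minus sector leaves a factor at most $C\exp[a(Y_B^-)^2/2e]$, where

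$$
a=8\beta N(M_{AB}^-)^2/e\le C\beta\varepsilon^2/\kappa=C\varepsilon^{1/8}\le\tfrac12 .
$$

Up to a constant, this factor raises the variance of $Y_B^-$ from $e$ to $e/(1-a)$. The increase is at most $2ae\le16\beta\varepsilon^2/N\le\varepsilon/N$. Block $B$ is then a decoupled model in which $v_B^-$ is a centred Gaussian of variance at most $2\varepsilon/N$. Applying (25) again, the minus sector contributes only a constant.

There remain the averages of the exponential in (25) over $v_I^+\sim N(-t\mu,m)$. Recall that $N\chi m=t\mu(1+C/N)$. The linear term produces the factor $\exp[\frac12tN\mu\chi(\ell_I^2-1)+O(1)]$ and moves the mean of $v_I^+$ to $t\mu(\ell_I+O(1/N))$. The quadratic term then contributes at most $C_\varepsilon e^{C_\varepsilon\ell^2n}$. Multiplying over the two blocks gives (27).

Finally, combine (22), (26) and (27), and choose $\ell=-c_\varepsilon(N\Pi(r)-k)/n$ with $c_\varepsilon$ small. This is allowed because $|N\Pi(r)-k|\le Cn$ by (14). The lemma now follows from (15). ∎

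## 7 Typical number of optima

We now show that $Z_1$ is unlikely to be very small. For a pair of replicas put

$$
V=\frac1n\big[(k-k_*)^2+\Omega_1^2+\Omega_2^2+\Omega_3^2\big].
$$

For $0\le x\le\sqrt n$, apply Lemma 5 with $z=0$ and with $z=\pm c_\varepsilon\sqrt{x/n}$, and sum over $k$. The pairs of regular replicas at admissible distance with $V>x$ are found to have $\mathcal W_2$-mass at most $C_\varepsilon ne^{-c_\varepsilon x}$. For $x=\sqrt n$ this is negligible.

Call a pair *good* if both replicas are regular, $k$ is admissible and $V\le\sqrt n$. Integrating the tail bound gives a constant $c_1>0$, depending on $\varepsilon$, such that

$$
\mathcal W_2[e^{c_1V};\ \text{good}]\le C_\varepsilon n. \tag{29}
$$

Let $\delta=\exp(-\ln^2n)$ and $D(t)=-\langle\ln(\delta+Z_t)\rangle$. Define $\nu_j[f]=\mathcal W_j[(\delta+Z_t)^{-j}f]$ for $j=1,2$. These measures have mass at most one and satisfy $\nu_j\le\delta^{-j}\mathcal W_j$. Each marginal of $\nu_2$ is at most $\nu_1$.

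Gaussian integration by parts with the covariances (16) gives, for $0<t<1$,

$$
\begin{aligned}
D'(t)={}&-\nu_1\Big[\frac{N\mu\chi}2-\frac\mu\rho\sum_iu_i+\frac\gamma{2\rho^2}\sum_{i\ne j}u_iu_j\Big]\\
&+\frac1{2\rho^2}\,\nu_2\Big[\sum_i\tau_iu_iu_i'(K_i-Q)+\gamma\sum_{i\ne j}\tau_i\tau_jK_{ij}u_iu_j'\Big].
\end{aligned}
$$

No term with $\psi''$ appears, because the variance of $y_i$ is constant. The first bracket equals

$$
\frac\gamma2\Big(\rho^{-1}\sum_iu_i-N\chi\Big)^2-\frac\gamma{2\rho^2}\sum_iu_i^2,
$$

and the square may be dropped in an upper bound for $D'$. In the second bracket we use (4), $|q^{p-1}-Q|\le C|k-k_*|/N$ and $\gamma/\rho^2\le1/n$. The main terms are at most $C(|k-k_*||\Omega_3|+|\Omega_1\Omega_2|)/n$. By Cauchy–Schwarz, the $O(1/N)$ errors and the missing diagonal terms are at most $Cn^{-1}\sum_i(u_i^2+u_i'^2)$. Hence

$$
D'(t)\le C\nu_2[V]+\frac Cn\,\nu_1\Big[\sum_iu_i^2\Big]. \tag{30}
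$$

The last term is at most $C_\varepsilon$, by the definition of regularity, Lemma 3 and Cauchy–Schwarz.

The pairs that are not good have negligible $\nu_2$-mass, by Lemmas 3 and 4 and the tail bound above. Also

$$
V^2\le C\Big[k^4+n^4+\Big(\sum_iu_i\Big)^8+\Big(\sum_iu_i'\Big)^8\Big],
$$

so the same lemmas give $\nu_2[V^2]\le C_\varepsilon\delta^{-2}n^8$. By Cauchy–Schwarz, these pairs make a negligible contribution to $\nu_2[V]$.

For the good pairs, let $\Xi=\sum_{\mathbf s,\mathbf s'}\langle WW'e^{c_1V}\mathbf 1_{\rm good}\rangle_{\xi,\xi'}$. We use the inequality $c_1V\le\ln a+e^{c_1V}/a$ with $a=1+\Xi/(\delta+Z_t)^2$. Together with Jensen's inequality it gives

$$
c_1\nu_2[V;\ \text{good}]\le1+\langle\ln a\rangle\le1+\ln(1+\langle\Xi\rangle)+2\Big\langle\ln_+\frac1{\delta+Z_t}\Big\rangle .
$$

Here $\langle\Xi\rangle\le C_\varepsilon n$ by (29). Since $\ln_+(\delta+Z_t)\le Z_t$, Lemma 3 gives

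$$
\Big\langle\ln_+\frac1{\delta+Z_t}\Big\rangle\le D(t)+C_\varepsilon. \tag{31}
$$

Thus (30) becomes $D'\le C_\varepsilon(D+C_\varepsilon\ln n)$. As $D(0)\le0$, Gronwall's inequality yields $D(1)\le C_\varepsilon\ln n$. By (31) and Markov's inequality,

$$
P(Z_1\le\delta)\le C_\varepsilon/\ln n\to0 .
$$

At $t=1$ the weights do not involve $\xi$. By Lemma 3, the irregular states contribute less than $\delta/2$ to $Z_1$ with probability tending to one. It follows from (18) that, with probability tending to one, at least $\frac12\delta e^{\varepsilon n/5}\ge e^{\varepsilon n/10}$ states have $W>0$. Each of them satisfies $bs_i+g_i^\eta>\varepsilon\rho/10$ for all $i$. Lemma 2 with $c_0=\varepsilon/10$ now gives

$$
P(\ln\mathcal N>\varepsilon n/20)\to1 .
$$

Since $n\sim\lambda/2\pi$, this completes the proof of the theorem.

## 8 Conclusion

The ruggedness of the landscape is controlled by its soft spins, whose stability is comparable to the change of order $N^{-1/2}$ caused by one flip elsewhere. Their number is of order $\sqrt\lambda$, and $\ln\mathcal N$ is of the order of the square of this number when it is large. In the critical window the soft spins interact only in pairs, which is why the limit law is the same for all $p$ once $\lambda$ is rescaled. The normalization of that law also gives an exact identity for the Poisson model (2),

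$$
\langle1/\mathcal N^*_\Lambda\rangle=e^{-\Lambda^2/8}.
$$

The landscape becomes single-peaked well before the field aligns all the spins. In the notation of (9), the aligned state $\mathbf s=\mathbf 1$ is an optimum with probability $\langle P_x(x+v>0)^N\rangle$. For $h=a\sqrt{p\ln N}$ with fixed $0<a<1$ this tends to zero, since $P_x(x+v\le0)=N^{-a^2+o(1)}$ for bounded $\zeta$. So for $1/\sqrt2<a<1$, with probability tending to one, all adaptive walks end at the same state, and that state is not the aligned one.

The constants in part (c) have not been optimized. We have not determined whether $\lambda^{-1}\ln\mathcal N$ converges when both $h$ and $\lambda$ tend to infinity.
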